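\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tX}{\tilde X}
\newcommand{\tx}{\tilde x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hin}{H^{\mathrm{in}}}
\newcommand{\Ds}{D^{\sharp}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Three Classes Eliminate Local Minima in Wide Two-Layer Sigmoid and Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sigmoid network with as many hidden neurons as samples has no strict local minimum under the cross-entropy loss. Whether non-strict local minima remain has been open. We answer this question for two-layer sigmoid and tanh networks, and the answer depends on the number of classes $K$. For $K\geq3$, almost every set of $n$ inputs, every labeling that uses all classes, and every width $m\geq n-K+2$, all stationary points are strict saddles. For $K=2$, local minima exist at every width on a set of inputs of positive measure. The exceptional null set for $K\geq3$ cannot be dropped. For the quadratic loss with generic inputs and labels, we show that the residual matrix at every local minimum of a wide network has rank at most one. The proof combines neuron splitting and the inner Hessian with the differential algebra behind the Ax--Schanuel theorem. It needs no relation between sample size and input dimension, and no nondegeneracy of the stationary point.
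\end{abstract}

\section{Introduction}
One of the oldest explanations for the trainability of neural networks is that width removes bad local minima. Yu and Chen \cite{yu} stated this as a theorem for two-layer sigmoid networks with at least as many neurons as samples. The statement turned out to be false \cite{petzka,dls19}, even for generic inputs \cite{dls19}. What is known to hold is weaker: wide networks have no bad valleys or basins \cite{venturi,nmh,lds}. This still permits flat regions of local minima, at which the first- and second-order optimality conditions are satisfied.

Two questions were left by these works. Nguyen, Mukkamala and Hein \cite{nmh} excluded strict local minima of the multi-class cross-entropy loss, and left open whether non-strict ones exist. Ding, Li and Sun \cite{dls19}, after constructing their counterexamples, asked whether some combination of conditions, possibly including a random perturbation of the data, removes all suboptimal local minima of a standard network.

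We approach both questions through \emph{neuron splitting}. In a recent paper, Ding, Li and Sun \cite{dls26} classify the stationary points obtained by duplicating a neuron of a scalar-output network. If a per-neuron matrix, the \emph{inner Hessian}, is definite, a local minimum survives suitable splitting into any number of copies. With several outputs, one neuron has several inner Hessians but still only one weight vector. We show that a neuron which can be split without creating a saddle would have to satisfy incompatible equations, one for each inner Hessian, as the data vary.

\paragraph{Our contributions: a dichotomy in the number of classes.}
We consider two-layer sigmoid or tanh networks of width $m$, trained on $n$ samples of arbitrary dimension.
\begin{itemize}
\item With $K\geq3$ classes, generic inputs and $m\geq n-K+2$, every stationary point of the cross-entropy loss is a strict saddle. In particular, there is no local minimum. For $m\geq n$, a strictly decreasing path leads from \emph{every} point to the infimum zero.
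\item Both the number of classes and the genericity matter. With two classes, local minima exist at every width with probability tending to one, for Gaussian inputs and a suitable label distribution. With three or more classes, they exist at every width for some distinct but non-generic inputs.
\item With the quadratic loss, generic data and $m\geq n-1$, every local minimum fits the labels exactly in all but at most one output direction.
\end{itemize}
This settles the question of \cite{nmh} for fully connected two-layer sigmoid and tanh networks. It also gives a combination of conditions of the kind sought in \cite{dls19}: three classes, the cross-entropy loss, and an arbitrarily small random perturbation of the inputs. We do not treat deeper networks or other activations.

Technically, the difficulty is that the weights depend on the data. A dimension count is not enough, because there can be as many stationarity equations as data coordinates, or more, and these equations need not be independent. We use instead that the activation is a rational function of the exponential. A lemma of Ax \cite{ax} then lets us differentiate the stationarity equations in directions that move the inputs arbitrarily and keep the residual fixed.

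\section{Related Works}
\paragraph{Local minima of wide networks.}
Bad valleys and basins are absent at width $n$ \cite{venturi,nmh,lds}. Bad local minima have been excluded for linearly independent inputs \cite{gori,nh}, under rank and nondegeneracy assumptions on the stationary point itself \cite{nh}, for quadratic activations \cite{sjl}, and after adding a special neuron and a regularizer \cite{liang}. Our positive results concern an unmodified network and all of its stationary points, with $n$ arbitrarily large relative to the input dimension.

\paragraph{Neuron splitting.}
Splitting goes back to Fukumizu and Amari \cite{fa}, and \cite{dls26} treats arbitrarily many copies. The work closest to ours is that of Fukumizu et al.\ \cite[Theorem 5]{fymt}. For vector outputs, they show that splitting a minimum with a definite inner Hessian gives a saddle, \emph{provided} that a certain matrix is non-zero. We call it the cross matrix. Petzka and Sminchisescu \cite{petzka} likewise argue that splitting in the inner layers of a deep network should rarely give local minima. Our Lemma \ref{lem:split} is a simple variant of the criterion in \cite{fymt}. The new step is to prove that its hypothesis holds at all stationary points of all widths at once. Our two negative results adapt constructions from \cite{dls26} and \cite{dls19} to the cross-entropy loss.

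\paragraph{Generic data and transcendence.}
Sontag \cite{sontag} studied the stationary points of sigmoid networks on generic data by counting dimensions, in a regime with more samples than parameters. The algebraic tool that we use in the wide regime comes from Ax's proof of the functional Schanuel conjecture \cite{ax}; we follow Rosenlicht's account \cite{ros}.

\section{Preliminaries}
\subsection{Network Settings}
Throughout, $\sigma(t)=1/(1+e^{-t})$ or $\sigma(t)=\tanh t$. The inputs are the columns $x_1,\dots,x_n$ of $X\in\RR^{d\times n}$. Put $\tx_k=(x_k,1)\in\RR^{d+1}$ and $\tX=[\tx_1,\dots,\tx_n]$. Neuron $i\in[m]$ has an output weight $v_i\in\RR^K$ and a hidden weight $w_i\in\RR^{d+1}$, whose last entry is the bias. For a vector $w$ of length $d+1$, we write $w^\circ$ for its first $d$ entries. Define
\[
u_i=\tX^\top w_i,\qquad z_i=\sigma(u_i),\qquad z_i'=\sigma'(u_i),\qquad z_i''=\sigma''(u_i).
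\]
No entry of $z_i'$ is zero. The output matrix is
\[
\hat Y=\sum_{i=1}^m v_iz_i^\top+c\one^\top\in\RR^{K\times n}.
\]
The output bias $c$ is either trainable or fixed at $0$. Unless stated otherwise, the results cover both cases. The trainable weights are denoted by $\theta$.

We consider two losses, each with a \emph{residual matrix} $R=\partial L/\partial\hat Y$.
\begin{itemize}
\item \emph{Cross-entropy.} The labels are $y_k\in[K]$, and $Y$ is their one-hot matrix. Let $p_k$ be the softmax of the $k$-th column of $\hat Y$. Then $L=-\sum_k\log (p_k)_{y_k}$ and $R=[p_1,\dots,p_n]-Y$.
\item \emph{Quadratic.} Here $Y\in\RR^{K\times n}$, $L=\frac12\|\hat Y-Y\|_F^2$, and $R=\hat Y-Y$.
\end{itemize}
We write $R_k$ for the $k$-th column of $R$, $\circ$ for the entrywise product, and $\langle\cdot,\cdot\rangle$ for the entrywise bilinear pairing. A \emph{strict saddle} is a stationary point at which the Hessian has a negative eigenvalue. Local minima are finite points of the weight space and need not be strict.

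\subsection{Neuron Splitting with Several Outputs}
Define the \emph{cross matrix} of neuron $i$, and its \emph{inner Hessian} in the output direction $\alpha\in\RR^K$, by
\[
B_i=R\diag(z_i')\tX^\top,\qquad
\Hin_i(\alpha)=\tX\diag\big((R^\top\alpha)\circ z_i''\big)\tX^\top .
\]
For one output, $\Hin_i(v_i)$ is the inner Hessian of \cite{dls26}. A point $\theta$ is stationary if and only if
\begin{equation}\label{eq:stat}
Rz_i=0\ \text{ and }\ v_i^\top B_i=0\ \text{ for all }i,\qquad R\one=0\ \text{ if $c$ is trainable}.
\end{equation}

Splitting a neuron replaces it by copies with the same hidden weight, whose output weights add up to the original one. Output weight can then be exchanged between the copies, in any direction of $\RR^K$, without changing $\hat Y$. Any linear dependence among the $z_i$ allows the same exchange.

\begin{lemma}\label{lem:split}
Let $\theta$ be stationary, and suppose $\sum_i\lambda_iz_i=0$ with $\lambda_j\neq0$. If $B_j\neq0$, then $\theta$ is a strict saddle.
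\end{lemma}

If $\rank R=1$ and $v_j^\top R\neq0$, then \eqref{eq:stat} forces $B_j=0$, and the lemma gives nothing. This is the situation for scalar regression and for binary classification. We also need a classical independence property.

\begin{lemma}\label{lem:translate}
The functions $t\mapsto\sigma(t+s)$, for distinct $s\in\RR$, are linearly independent. If the inputs are distinct and $m\geq n$, then $Z=[z_1,\dots,z_m]$ has rank $n$ for a dense set of hidden weights.
\end{lemma}

All lemmas and propositions are proved in Appendix \ref{app}.

\section{Main Results}
\subsection{Neuron Splitting on Generic Data}
Our first theorem shows that, on generic data, a residual of rank at most one is the only way for a cross matrix to vanish.

\begin{theorem}\label{thm:core}
For the cross-entropy loss, the following holds for almost every $X$ and all labels. For the quadratic loss, it holds for almost every $(X,Y)$. For every width $m$ and every stationary point with $\rank R\geq2$,
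\[
B_i\neq0\quad\text{for all }i\in[m].
\]
Consequently, such a point is a strict saddle whenever $z_1,\dots,z_m$ are linearly dependent.
\end{theorem}

\subsection{Three or More Classes}
Under the cross-entropy loss, the number of classes determines the rank of the residual. This gives the main result.

\begin{theorem}\label{thm:multi}
Consider the cross-entropy loss with $n\geq K\geq3$ and $d\geq1$. For almost every $X$ and every labeling in which each class occurs:
\begin{enumerate}
\item At any width, every stationary point with linearly dependent $z_1,\dots,z_m$ is a strict saddle. This includes every stationary point obtained by neuron splitting.
\item If $m\geq n-K+2$, every stationary point is a strict saddle. In particular, $L$ has no local minimum.
\end{enumerate}
\end{theorem}

For $m\geq n$, the infimum of the loss is zero and is not attained, so any local minimum would be suboptimal. Earlier results give a non-increasing path towards the infimum \cite{nmh}, or a strictly decreasing path after a perturbation of the starting point \cite{lds}. Theorem \ref{thm:multi} removes both qualifications.

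\begin{corollary}\label{cor:path}
In the setting of Theorem \ref{thm:multi}, let $m\geq n$. From every $\theta$ there is a continuous path along which $L$ strictly decreases and tends to $0$.
\end{corollary}

These are statements about the landscape. They do not assert that gradient descent reaches zero loss, since a trajectory could escape to infinity at a positive loss.

The assumption of distinct inputs, which suffices in \cite{nmh}, cannot replace genericity.

\begin{proposition}\label{prop:special}
Let $K\geq3$, $d\geq1$, and let $c$ be trainable. There are $2dK$ distinct inputs, with $2d$ in each class, for which the cross-entropy loss has a local minimum at every width.
\end{proposition}

\subsection{Two Classes}
For two classes, genericity does not help.

\begin{theorem}\label{thm:binary}
Let $K=2$ and $d\geq1$. There is a distribution of $(x,y)$ with $x\sim N(0,I_d)$ such that, for $n$ independent samples, the following holds with probability tending to one as $n\to\infty$. The cross-entropy loss has a local minimum at every width $m\geq1$, and this minimum is suboptimal for $m\geq n$.
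\end{theorem}

There are finitely many labelings. Hence, for each large $n$, some labeling has such local minima on a set of inputs of positive measure.

\subsection{Quadratic Loss}
\begin{theorem}\label{thm:quad}
Consider the quadratic loss. For almost every $(X,Y)$ and every $m\geq n-1$, each stationary point that is not a strict saddle satisfies
\[
\rank R\leq1\qquad\text{and}\qquad L(\theta)\leq\tfrac12\|Y\|_{\mathrm{op}}^2 .
\]
\end{theorem}

Thus a local minimum retains at most the fraction $\|Y\|_{\mathrm{op}}^2/\|Y\|_F^2$ of the loss of the zero predictor. For $K=1$, local minima with $R\neq0$ occur on a set of data of positive measure \cite{dls19}. We do not decide whether they do for $K\geq2$. Table \ref{tab} collects the results.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Result & Loss & Data & Conclusion for $m\geq n$\\
\midrule
Theorem \ref{thm:multi} & Cross-entropy, $K\geq3$ & Almost all $X$ & Only strict saddles\\
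Proposition \ref{prop:special} & Cross-entropy, $K\geq3$ & Special $X$ & Bad local minima\\
Theorem \ref{thm:binary} & Cross-entropy, $K=2$ & Positive measure & Bad local minima\\
Theorem \ref{thm:quad} & Quadratic & Almost all $(X,Y)$ & $\rank R\leq1$ at minima\\
\bottomrule
\end{tabular}
\caption{Stationary points of wide two-layer sigmoid and tanh networks.}\label{tab}
\end{table}

\section{Proof Idea: A Perspective of Data Perturbation}
This section is informal. The proofs are in Section \ref{sec:proofs}.

\subsection{One neuron cannot follow two outputs}
Suppose that $B_1=0$ persists as the data vary. Imagine moving $X$ in an arbitrary direction $\Xi$ while $R$ stays fixed and $w_1$ moves in some direction $\beta$. Differentiating $B_1^\top\alpha=0$ gives
\begin{equation}\label{eq:follow}
\Hin_1(\alpha)\beta=-\begin{pmatrix}\Xi\,\big((R^\top\alpha)\circ z_1'\big)\\0\end{pmatrix}
\qquad\text{for all }\alpha\in\RR^K .
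\end{equation}
If $\rank R=1$, this is a single linear system, which an invertible inner Hessian solves. That is why the local minima of Theorem \ref{thm:binary} are stable. If $\rank R\geq2$, the same $\beta$ must solve two systems with unrelated right-hand sides, which is impossible.

\subsection{Keeping the residual fixed}
An actual motion of the data changes $R$, and it changes $u_1$ by more than $\tX^\top\beta$. However, the equations \eqref{eq:stat} and $B_1=0$ are rational in the data, the weights and certain exponentials. They may therefore be differentiated by any algebraic derivation, including one that violates the rule $De^f=e^fDf$. Ax's lemma says that such violations can be prescribed freely, except for constraints imposed by rational linear relations among the exponents. We do not classify these relations. They define a subspace in which all the derivatives lie, and we compare the ranks of two linear maps into a quotient of that subspace. This produces a derivation that satisfies \eqref{eq:follow}.

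\section{Proof of Theorems}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:core}}
The last sentence of the theorem follows from Lemma \ref{lem:split}. There are countably many widths and finitely many class labelings, so we fix both. By symmetry, it suffices to treat $B_1$.

\subsubsection{Part I: An Analytic Family of Stationary Points}
Let $s$ denote the variable data: $s=X$ for the cross-entropy loss and $s=(X,Y)$ for the quadratic loss. The set
\[
\{(s,\theta):\nabla_\theta L=0,\ B_1=0,\ \rank R\geq2\}
\]
is semianalytic, and hence a countable union of real-analytic submanifolds \cite[Section 2]{bm}. Suppose that its projection to the data space is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. Hence there is an analytic map $s\mapsto\theta(s)$, on an open ball $U$, whose graph lies in the set. We derive a contradiction.

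Let $\cE$ be the field of fractions of the ring of real-analytic functions on $U$. From now on, we regard $X$, $w_i$, $v_i$, $c$, $u_i$, $z_i$, $\hat Y$, $R$ and $B_i$ as arrays with entries in $\cE$, and all linear algebra is over $\cE$. The equations \eqref{eq:stat} hold, $B_1=0$, and $\rank R\geq2$. The entries of $X$ are algebraically independent over $\RR$.

\subsubsection{Part II: Derivations}
Let $\mathcal D$ be the $\cE$-vector space of all $\RR$-linear maps $D:\cE\to\cE$ with $D(fg)=fDg+gDf$. They act entrywise on arrays. For an analytic function $f$, put
\[
\Ds f=D(e^f)/e^f .
\]
If $D$ is a partial derivative, then $\Ds f=Df$, but this fails for general $D$. Each $\sigma^{(j)}(t)$ is a rational function of $e^t$ with real coefficients. Therefore
\begin{equation}\label{eq:chain}
D\,\sigma^{(j)}(u_i)=\sigma^{(j+1)}(u_i)\circ\Ds u_i,\qquad j\geq0 .
\end{equation}
For the cross-entropy loss, the same reasoning gives $DR_k=S_k(\Ds\hat Y)_k$, where $S_k=\diag(p_k)-p_kp_k^\top$. For the quadratic loss, we instead \emph{define} $\Ds\hat Y=DR$, so that this formula holds with $S_k=I$. In both cases, $S_k$ is positive semidefinite at every point of $U$. Evaluating on the dense set where the entries of $\Ds\hat Y$ are defined, we get
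\begin{equation}\label{eq:pos}
\langle DR,\Ds\hat Y\rangle=0\quad\Longrightarrow\quad DR=0 .
\end{equation}

Define two linear maps from $\mathcal D$ to $\mathcal A=(\cE^n)^m\times\cE^{K\times n}$ by
\[
J(D)=(Du_1,\dots,Du_m,D\hat Y),\qquad J^\sharp(D)=(\Ds u_1,\dots,\Ds u_m,\Ds\hat Y).
\]

\begin{lemma}\label{lem:free}
There is a subspace $\mathcal T\subseteq\mathcal A$ that contains the images of $J$ and $J^\sharp$, such that $D\mapsto\big(DX,\ J^\sharp(D)-J(D)\big)$ maps $\mathcal D$ onto $\cE^{d\times n}\times\mathcal T$.
\end{lemma}

Call neuron $i$ \emph{active} if $w_i^\circ\neq0$ and some $\alpha\in\cE^K$ satisfies $\alpha^\top B_i=0$ and $\alpha^\top R\neq0$. By \eqref{eq:stat}, a neuron that is not active has $w_i^\circ=0$ or $v_i^\top R=0$. The next lemma says that an active neuron cannot move while the inputs and the residual are fixed.

\begin{lemma}\label{lem:rigid}
Let neuron $i$ be active. If $D\in\mathcal D$ and $\beta\in\cE^{d+1}$ satisfy $DX=0$, $DR=0$ and $\Ds u_i=\tX^\top\beta$, then $\beta=0$.
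\end{lemma}

\subsubsection{Part III: Moving the Inputs at Fixed Residual}
We prove that for every $\Xi\in\cE^{d\times n}$ there are $D\in\mathcal D$ and $\beta_i\in\cE^{d+1}$ with
\begin{equation}\label{eq:move}
DX=\Xi,\qquad DR=0,\qquad \Ds u_i=\tX^\top\beta_i\ \text{ for every active }i .
\end{equation}

Let $\mathcal G\subseteq\cE^{K\times n}$ be spanned by the following matrices:
\begin{enumerate}
\item[(a)] $\alpha z_i^\top$, where $i$ is active and $\alpha^\top B_i=0$;
\item[(b)] $\alpha\zeta^\top$, where $\alpha^\top R=0$ and $R\zeta=0$;
\item[(c)] $\alpha\one^\top$ for all $\alpha\in\cE^K$, included only if $R\one=0$.
\end{enumerate}
Put
\[
\mathcal N=\big\{(a_1,\dots,a_m,G)\in\mathcal T:\ a_i\in\tX^\top\cE^{d+1}\text{ for every active }i,\ \ G\in\mathcal G\big\}.
\]

\paragraph{Step 1: If $J^\sharp(D)\in\mathcal N$, then $DR=0$.}
For active $i$, write $\Ds u_i=\tX^\top\beta_i$. We check that $DR$ is orthogonal to each generator of $\mathcal G$. For type (a), applying $D$ to $Rz_i=0$ and using \eqref{eq:chain} gives
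\[
\alpha^\top(DR)z_i=-\alpha^\top R\,Dz_i=-\alpha^\top B_i\beta_i=0 .
\]
For type (b), $\alpha^\top(DR)\zeta=-\alpha^\top R\,D\zeta=0$. For type (c), $(DR)\one=D(R\one)=0$. Since $\Ds\hat Y\in\mathcal G$, \eqref{eq:pos} gives $DR=0$.

\paragraph{Step 2: If $J^\sharp(D)\in\mathcal N$ and $DX=0$, then $J(D)\in\mathcal N$.}
We have $J(D)\in\mathcal T$ and $Du_i=\tX^\top Dw_i$. It remains to show that $D\hat Y\in\mathcal G$. Step 1 gives $DR=0$. We treat the summands of $\hat Y$ separately.
\begin{itemize}
\item Let $i$ be active. Lemma \ref{lem:rigid} gives $\Ds u_i=0$. Hence $Dz_i=Dz_i'=0$ and $DB_i=0$. Applying $D$ to $v_i^\top B_i=0$ gives $(Dv_i)^\top B_i=0$. So $D(v_iz_i^\top)=(Dv_i)z_i^\top$ is of type (a).
\item Let $v_i^\top R=0$. Then $(Dv_i)^\top R=0$, $Rz_i=0$ and $R\,Dz_i=0$. So both $(Dv_i)z_i^\top$ and $v_i(Dz_i)^\top$ are of type (b).
\item Let $w_i^\circ=0$. Then $z_i$ is a multiple of $\one$. Either $z_i=0$ and the summand vanishes, or $R\one=0$ and $D(v_iz_i^\top)$ is of type (c).
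\item Either $c=0$, or $R\one=0$ and $D(c\one^\top)$ is of type (c).
\end{itemize}

\paragraph{Step 3: Comparing ranks.}
Consider the linear maps
\[
\Phi(D)=\big(DX,\ J^\sharp(D)\bmod\mathcal N\big),\qquad
\Psi(D)=\big(DX,\ (J^\sharp(D)-J(D))\bmod\mathcal N\big)
\]
from $\mathcal D$ to the finite-dimensional space $\cE^{d\times n}\times(\mathcal T/\mathcal N)$. Step 2 shows that $\ker\Phi\subseteq\ker\Psi$, so $\rank\Phi\geq\rank\Psi$. By Lemma \ref{lem:free}, $\Psi$ is onto. Hence $\Phi$ is onto. Choose $D$ with $\Phi(D)=(\Xi,0)$. By Step 1 and the definition of $\mathcal N$, it satisfies \eqref{eq:move}.

\subsubsection{Part IV: Two Inner Hessians}
Suppose first that $w_1^\circ=0$. Then $z_1'$ is a non-zero multiple of $\one$, and $B_1=0$ gives $RX^\top=0$. Applying the derivations in \eqref{eq:move} yields $R\,\Xi^\top=0$ for all $\Xi$. So $R=0$, a contradiction.

Hence $w_1^\circ\neq0$. Since $B_1=0$ and $R\neq0$, neuron $1$ is active. Applying the derivations in \eqref{eq:move} to $B_1^\top\alpha=0$ shows that, for every $\Xi$, some $\beta\in\cE^{d+1}$ satisfies \eqref{eq:follow}.

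Choose coordinate vectors $\alpha_1,\alpha_2$ that select two independent rows of $R$. Put $H_l=\Hin_1(\alpha_l)$ for $l=1,2$, and $\mathcal S=\cE^d\times\{0\}$. The two vectors $(R^\top\alpha_l)\circ z_1'$ are independent. So the two right-hand sides in \eqref{eq:follow} can be prescribed arbitrarily in $\mathcal S$, that is,
\begin{equation}\label{eq:onto}
\mathcal S\times\mathcal S\subseteq\{(H_1\beta,H_2\beta):\beta\in\cE^{d+1}\}.
\end{equation}
Each $H_l$ is symmetric and its range contains $\mathcal S$. Its kernel therefore lies in the line $\mathcal S^\perp$. Fix $0\neq h\in\mathcal S$. By \eqref{eq:onto}, there are $\beta,\gamma$ with
\[
H_1\beta=h,\quad H_2\beta=0,\qquad H_1\gamma=0,\quad H_2\gamma=h .
\]
Both $\beta$ and $\gamma$ are non-zero and lie in $\mathcal S^\perp$, so they are proportional. Then $H_1\gamma=0$ gives $H_1\beta=0$, a contradiction. This proves Theorem \ref{thm:core}.

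\subsection{Proof of Theorem \ref{thm:multi} and Corollary \ref{cor:path}}
Suppose $\alpha\in\RR^K$ satisfies $\alpha^\top R=0$, that is, $\alpha^\top p_k=\alpha_{y_k}$ for every $k$. Since every class occurs, we can choose $k$ with $\alpha_{y_k}=\max_a\alpha_a$. All entries of $p_k$ are positive and sum to one, so $\alpha$ must be constant. Conversely, constant vectors annihilate $R$. Hence $\rank R=K-1\geq2$ at every $\theta$, and Theorem \ref{thm:core} gives the first statement.

At a stationary point, all $z_i$ lie in $\ker R$, which has dimension $n-K+1$. They are dependent if $m\geq n-K+2$. This gives the second statement.

For the corollary, we may assume that the inputs are distinct. If $\theta$ is stationary, follow a direction of negative curvature for a short time. The loss strictly decreases, and we reach a non-stationary point.

At a non-stationary point, the directions of negative slope form a non-empty open set. By Lemma \ref{lem:translate}, we can choose one whose line contains a point with $\rank Z=n$. By analyticity, $\rank Z=n$ at all but isolated points of that line. A short strictly decreasing segment therefore leads to a point with $\rank Z=n$.

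Now choose $A\in\RR^{K\times m}$ with $AZ^\top=Y$, and add $tA$ to $[v_1,\dots,v_m]$. The output becomes $\hat Y+tY$. The loss of sample $k$ becomes $\log(1+C_ke^{-t})$ with $C_k>0$, which strictly decreases to $0$.

\subsection{Proof of Theorem \ref{thm:binary}}
For $K=2$, the loss depends only on the difference of the two outputs,
\[
f(x)=\sum_ia_i\sigma(w_i^\top\tx)+c_0 .
\]
The loss of one sample is $\log(1+e^f)-yf$, with $y\in\{0,1\}$. It suffices to find local minima in these reduced parameters, since their preimages are local minima in $\theta$. We omit $c_0$ if the output bias is fixed.

\paragraph{Step 1: One neuron with a positive definite inner Hessian.}
Let $t$ be the first coordinate of $x$, and let $\tx^{(j)}$ be the entries of $\tx$. The functions
\[
1,\qquad\sigma(t),\qquad\sigma'(t)\tx^{(j)},\qquad\sigma''(t)\tx^{(j)}\tx^{(l)}\quad(j\leq l)
\]
are linearly independent on $[0,1]^d$. Indeed, a relation has the form $A+\Pi_0\sigma+\Pi_1\sigma'+\Pi_2\sigma''=0$, with a constant $A$ and polynomials $\Pi_j(x)$. It extends to complex $t$. The function $\sigma$ has infinitely many simple poles, and the third-order term shows that $\Pi_2$ vanishes whenever $t$ is one of them. So $\Pi_2=0$. In the same way $\Pi_1=0$ and $\Pi_0=0$, and then $A=0$.

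By this independence, there is a bounded function $r$, supported on $[0,1]^d$, such that for $x\sim N(0,I_d)$,
\[
\mathbb E[r]=\mathbb E[r\sigma(t)]=0,\qquad
\mathbb E[r\sigma'(t)\tx]=0,\qquad
\mathbb E[r\sigma''(t)\tx\tx^\top]=I .
\]
Let $\theta_0$ be the width-one network with $a_1=1$, $w_1=(1,0,\dots,0)$ and $c_0=0$. Put $p(x)=1/(1+e^{-\sigma(t)})$ and
\[
\Pr(y=1\mid x)=p(x)-\varepsilon r(x),
\]
which lies in $(0,1)$ for small $\varepsilon>0$. At $\theta_0$, the population loss has gradient zero and inner Hessian $\varepsilon I$. Its full Hessian is $\mathbb E[p(1-p)\nabla_\theta f\nabla_\theta f^\top]$, plus $\varepsilon I$ in the $w_1$ block. This is positive definite.

Choose a closed ball around $\theta_0$ on which both Hessians stay positive definite. On this ball, the loss and the inner Hessian of one sample are continuous in $\theta$ and bounded by a constant times $1+\|x\|^2$. The uniform law of large numbers applies. With probability tending to one, the empirical loss has a minimizer $(a,w,c_0)$ in the interior of the ball, and
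\[
H=a\sum_k\rho_k\,\sigma''(w^\top\tx_k)\,\tx_k\tx_k^\top\succ0,
\]
where $\rho_k$ is the derivative of the $k$-th loss with respect to $f(x_k)$. In particular, $a\neq0$.

\paragraph{Step 2: Splitting.}
Split this neuron into $m$ copies with output weights $a/m$. We use the merging argument of \cite{dls26}. For a nearby point $\theta'$, put
\[
\bar a=\sum_ia_i',\quad\lambda_i=a_i'/\bar a>0,\quad\bar w=\sum_i\lambda_iw_i',\quad h_i=w_i'-\bar w,\quad\kappa=\sum_i\lambda_i\|h_i\|^2 .
\]
Let $\bar\theta=(\bar a,\bar w,c_0')$ be the merged width-one network. Since $\sum_i\lambda_ih_i=0$, the outputs of $\theta'$ and $\bar\theta$ at $x_k$ differ by
\[
\tfrac12\bar a\,\sigma''(\bar w^\top\tx_k)\sum_i\lambda_i(h_i^\top\tx_k)^2+o(\kappa).
\]
As $\theta'$ approaches the split point, $\bar\theta$ approaches $(a,w,c_0)$. Convexity of the loss in the outputs therefore gives
\[
L(\theta')\geq L(\bar\theta)+\tfrac12\sum_i\lambda_ih_i^\top Hh_i+o(\kappa)\geq L(\bar\theta)\geq L(a,w,c_0)
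\]
for all $\theta'$ close enough. So the split point is a local minimum. Its loss is positive, while the infimum is zero for $m\geq n$ by Lemma \ref{lem:translate}.

\subsection{Proof of Theorem \ref{thm:quad}}
If a stationary point has $\rank R\geq2$, then its $m\geq n-1$ vectors $z_i$ lie in a space $\ker R$ of dimension at most $n-2$. By Theorem \ref{thm:core}, the point is a strict saddle. So every other stationary point has $\rank R\leq1$. By \eqref{eq:stat}, $\langle R,\hat Y\rangle=0$. The nuclear and Frobenius norms agree on matrices of rank at most one, and hence
\[
\|R\|_F^2=-\langle R,Y\rangle\leq\|R\|_F\|Y\|_{\mathrm{op}} .
\]
This gives the bound on $L$.

\appendix
\section{Proof of Lemmas and Propositions}\label{app}

\subsection{Proof of Lemma \ref{lem:split}}
Choose $\alpha,\beta$ with $\alpha^\top B_j\beta\neq0$. Let $\eta_1$ be the direction that changes each $v_i$ by $\lambda_i\alpha$, and let $\eta_2$ be the direction that changes $w_j$ by $\beta$. Along $\theta+t\eta_1$, the matrices $\hat Y$, $R$ and $B_j$ are constant. Hence $\eta_1^\top\nabla^2L\,\eta_1=0$. Moreover,
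\[
\eta_2^\top\nabla L(\theta+t\eta_1)=(v_j+t\lambda_j\alpha)^\top B_j\beta ,
\]
so $\eta_2^\top\nabla^2L\,\eta_1=\lambda_j\alpha^\top B_j\beta\neq0$. The Hessian is therefore indefinite on $\spn\{\eta_1,\eta_2\}$.

\subsection{Proof of Lemma \ref{lem:translate}}
The meromorphic function $\sigma(t+s)$ has poles, and all of them lie on the line $\operatorname{Re}t=-s$. Poles of different translates cannot cancel, which proves independence.

For distinct inputs, choose $w^\circ$ such that the numbers $x_k^\top w^\circ$ are distinct. By the first statement, the vectors $\sigma(X^\top w^\circ+t\one)$, $t\in\RR$, span $\RR^n$. So some $n\times n$ minor of $Z$ is a non-zero analytic function of the hidden weights, and it is non-zero on a dense set.

\subsection{Ax's Lemma}
For fields $C\subseteq F$ of characteristic zero, let $\Omega_{F/C}$ be the $F$-vector space of K\"ahler differentials, with universal derivation $\dd:F\to\Omega_{F/C}$. Its dual is the space of derivations of $F$ that vanish on $C$. We use two facts from \cite{ax}; see also \cite[Section 1]{ros}.
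\begin{enumerate}
\item[(F1)] Each derivation $D$ of $F$ that vanishes on $C$ induces an additive map $D^1$ on $\Omega_{F/C}$ with $D^1(a\,\dd b)=(Da)\,\dd b+a\,\dd(Db)$.
\item[(F2)] Let $\gamma_1,\dots,\gamma_l\in C$ be linearly independent over $\QQ$, let $\zeta_1,\dots,\zeta_l\in F^\times$, and let $h\in F$. If $\sum_j\gamma_j\,\dd\zeta_j/\zeta_j=\dd h$, then every $\zeta_j$ is algebraic over $C$.
\end{enumerate}
The next statement is the main step in Ax's proof of his theorem. We include its derivation in the form that we need.

\begin{lemma}[Ax]\label{lem:ax}
Let $\Delta$ be a set of derivations of a field $F$ of characteristic zero, with common kernel $C$. Suppose that $f_\nu\in F$ and $\tau_\nu\in F^\times$ satisfy $D\tau_\nu=\tau_\nu Df_\nu$ for all $\nu\in[N]$ and $D\in\Delta$. Put
\[
\omega_\nu=\dd\tau_\nu/\tau_\nu-\dd f_\nu\in\Omega_{F/C},\qquad\cQ=\{q\in\QQ^N:q^\top f\in C\}.
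\]
If $b\in F^N$ and $\sum_\nu b_\nu\omega_\nu=0$, then $b\in\spn_F\cQ$.
\end{lemma}

\noindent\emph{Proof.}
For $D\in\Delta$, (F1) gives $D^1\omega_\nu=\dd(D\tau_\nu/\tau_\nu-Df_\nu)=0$. So the space of relations $b$ is stable under every $D\in\Delta$. Take its basis in reduced echelon form. If $b$ is a basis vector, then $Db$ is a relation that vanishes in all pivot positions, so $Db=0$. It therefore suffices to treat $b\in C^N$.

Write $b=\sum_j\gamma_jq_j$, with $q_j\in\mathbb Z^N$ and with $\gamma_j\in C$ linearly independent over $\QQ$. Put $\zeta_j=\prod_\nu\tau_\nu^{q_{j\nu}}$. The relation reads $\sum_j\gamma_j\,\dd\zeta_j/\zeta_j=\dd(b^\top f)$. By (F2), each $\zeta_j$ is algebraic over $C$, and is therefore killed by every $D\in\Delta$. Thus $D(q_j^\top f)=D\zeta_j/\zeta_j=0$, which means that $q_j\in\cQ$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:free}}
Consider first the cross-entropy loss. List the entries of $u_1,\dots,u_m,\hat Y$ as $f_1,\dots,f_N$, and put $\tau_\nu=e^{f_\nu}$. Use the notation of Lemma \ref{lem:ax} with $F=\cE$ and with $\Delta$ the partial derivatives on $U$, so that $C=\RR$. Let
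\[
\mathcal T=\{a\in\cE^N:q^\top a=0\text{ for all }q\in\cQ\}.
\]
For an integer vector $q\in\cQ$, both $q^\top f$ and $\prod_\nu\tau_\nu^{q_\nu}$ are real constants. Hence $q^\top Df=q^\top\Ds f=0$ for every $D\in\mathcal D$. So $\mathcal T$ contains the images of $J$ and $J^\sharp$.

The coordinates of $(DX,J^\sharp(D)-J(D))$ are the values of $D$ on the forms $\dd X_{jk}$ and $\omega_\nu$. Since $\mathcal D$ is the full dual of $\Omega_{\cE/\RR}$, a linear functional $(A,b)$ vanishes on the image of this map exactly when
\[
\sum_{j,k}A_{jk}\,\dd X_{jk}+\sum_\nu b_\nu\omega_\nu=0 .
\]
The derivation $\partial/\partial X_{jk}$ vanishes on every $\omega_\nu$, so pairing with it gives $A_{jk}=0$. Lemma \ref{lem:ax} then gives $b\in\spn_\cE\cQ$. Thus every functional that vanishes on the image vanishes on $\cE^{d\times n}\times\mathcal T$. The image is therefore this whole space.

For the quadratic loss, list only the entries of $u_1,\dots,u_m$, and let $\mathcal T_0$ be the subspace defined as above. The entries of $Y$ are now coordinates on $U$ as well. The same argument shows that $D\mapsto(DX,DY,\Ds f-Df)$ maps onto $\cE^{d\times n}\times\cE^{K\times n}\times\mathcal T_0$. Since $\Ds\hat Y-D\hat Y=-DY$, the lemma holds with $\mathcal T=\mathcal T_0\times\cE^{K\times n}$.

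\subsection{Proof of Lemma \ref{lem:rigid}}
We drop the index $i$, and write $u_k,z_k,z_k'$ for the entries of $u,z,z'$. Take $\alpha$ as in the definition of an active neuron, and put $g=(R^\top\alpha)\circ z'$. Then
\[
g\neq0,\qquad\tX g=B^\top\alpha=0 .
\]

\paragraph{Step 1: A consequence of genericity.}
Let $\cQ$ be a subspace of $\QQ^n$ with $g\in\spn_\cE\cQ$. We claim that, for $\gamma\in\cE^{d+1}$,
\begin{equation}\label{eq:generic}
\gamma^\top\tX q=0\ \text{ for all }q\in\cQ\quad\Longrightarrow\quad\gamma^\circ=0 .
\end{equation}
If $M$ is a rational $n\times l$ matrix of rank $l$, the entries of $XM$ are algebraically independent. Hence $\rank XM=\min(d,l)$. Since $Xg=0$, the matrix $X$ is not injective on $\spn_\cE\cQ$, so $\dim\cQ\geq d+1$. The subspace $\cQ_0=\{q\in\cQ:\one^\top q=0\}$ then has dimension at least $d$, and $X\cQ_0$ spans $\cE^d$. For $q\in\cQ_0$ we have $\gamma^\top\tX q=(\gamma^\circ)^\top Xq$. This proves \eqref{eq:generic}.

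\paragraph{Step 2: $\beta^\circ=0$.}
Adjoin indeterminates $\xi=(\xi_1,\dots,\xi_{d+1})$, and extend $D$ to $F=\cE(\xi)$ by $D\xi=\beta$. Let $C$ be the kernel of $D$ in $F$. It contains $\RR$ and the entries of $X$ and $R$. Put $f_k=\xi^\top\tx_k$ and $\tau_k=e^{u_k}$. Then $Df_k=\beta^\top\tx_k=D\tau_k/\tau_k$, so Lemma \ref{lem:ax} applies with $\Delta=\{D\}$.

In $\Omega_{F/C}$ we have $\dd X=0$, $\dd R=0$ and $\dd z_k=z_k'\,\dd\tau_k/\tau_k$. Therefore
\[
\sum_kg_k\,\dd f_k=(\tX g)^\top\dd\xi=0,\qquad
\sum_kg_k\frac{\dd\tau_k}{\tau_k}=\alpha^\top R\,\dd z=\alpha^\top\dd(Rz)=0 .
\]
Hence $g$ lies in the $F$-span of $\cQ=\{q\in\QQ^n:\beta^\top\tX q=0\}$. Since $g\in\cE^n$, it lies in the $\cE$-span. Now \eqref{eq:generic} gives $\beta^\circ=0$.

\paragraph{Step 3: The last entry of $\beta$ is zero.}
Suppose not. Dividing $D$ by this entry, we may assume that $\Ds u=\one$. Apply $D$ repeatedly to $Rz=0$. By \eqref{eq:chain} and $DR=0$, we get $R\,\sigma^{(j)}(u)=0$ for all $j\geq0$. By analyticity in $t$, at every point of $U$,
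\[
\sum_kR_k\,\sigma(u_k+t)=0\qquad\text{for all }t\in\RR .
\]
Partition $[n]$ into groups according to equality of the functions $u_k$. On a dense subset of $U$, different groups take different values. There Lemma \ref{lem:translate} gives $\sum_{k\in G}R_k=0$ for every group $G$, so this identity holds in $\cE$.

Since $z_k'$ is the same for all $k$ in a group, $\sum_{k\in G}g_k=0$ as well. Thus $g$ lies in the $\cE$-span of
\[
\cQ'=\Big\{q\in\QQ^n:\sum_{k\in G}q_k=0\text{ for every group }G\Big\}.
\]
But $w^\top\tX q=u^\top q=0$ for all $q\in\cQ'$. By \eqref{eq:generic}, $w^\circ=0$. This contradicts the assumption that the neuron is active. Hence $\beta=0$.

\subsection{Proof of Proposition \ref{prop:special}}
We use neurons that are constant on the data, as in \cite{dls19}. Let class $a\in[K]$ consist of the points $\pm a\,e_j$, $j\in[d]$. Put $v=(1,0,\dots,0,-1)\in\RR^K$, and define $\theta$ by
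\[
w_i=(0,\dots,0,-1),\qquad v_i=v,\qquad c=-m\,\sigma(-1)\,v .
\]
Then $\hat Y=0$ and $R_k=\frac1K\one-e_{y_k}$. It follows that
\[
R\one=0,\qquad RX^\top=0,\qquad\sum_k(v^\top R_k)\,x_kx_k^\top=2(K^2-1)I .
\]
Let $\bar v$ be close to $v$, and let $(h,b)\in\RR^d\times\RR$ be close to $(0,-1)$. In the Taylor expansion in $h$, the terms of order zero and one vanish, so
\[
\bar v^\top R\,\sigma(X^\top h+b\one)=\tfrac12\sigma''(b)\sum_k(\bar v^\top R_k)(h^\top x_k)^2+O(\|h\|^3).
\]
Since $\sigma''(-1)>0$ for both activations, this is non-negative in a neighborhood. For $\theta'$ near $\theta$, with output $\hat Y'$, convexity of the loss in the outputs gives
\[
L(\theta')-L(\theta)\geq\langle R,\hat Y'\rangle=\sum_i(v_i')^\top R\,\sigma(\tX^\top w_i')\geq0 .
\]
So $\theta$ is a local minimum.

\end{document}
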